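\documentclass[12pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{pro}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\setlist{noitemsep}

\begin{document}

\title{Stable Equilibria of Costly Persuasion with Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privately and partially informed sender commits to a costly public experiment in order to raise a receiver's action. There are finitely many states and types. The cost technologies allowed include the closures of log-likelihood ratio costs and of Wald sampling models. When actions are finite, private information alone is assumed not to change the receiver's action. We show that a stable equilibrium exists, and that all stable equilibria give the sender her least-cost separating payoffs, in two cases: there are two actions and the types' beliefs need not be ordered, or the receiver's payoff is supermodular and beliefs are ordered by likelihood ratio. The sender's payoff need not satisfy single-crossing. Without the order, the result fails for some types and technology in every finite concave problem with at least three states and three actions. Finally, take log-likelihood ratio costs and a sender who values actions independently of the state. The receiver never loses from her information being private, across all ordered problems, if and only if there are two states and good news is no costlier than bad news.

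\medskip
\noindent\textsc{JEL Codes:} C72, D82, D83
\end{abstract}

\section{Introduction}

A firm that designs a clinical trial has usually seen laboratory results that the regulator has not. These results rarely amount to a single number. The firm may be confident about efficacy but worried about toxicity, or it may expect the drug to work in only one group of patients. Its beliefs determine which trials it expects to pass and what it expects them to cost. What can the regulator infer from the design? And would he be better off if the laboratory results were public?

\citet{jiang} studies these questions with two states, two actions, and experiments with two outcomes. The cost of an experiment depends on the state. He finds that single-crossing fails when good news is sufficiently costly, and that many equilibria can then survive the D1 criterion. He leaves open a theory for non-binary problems and other costs. Since indifference curves already cross three times in the binary model, one might expect such a theory to predict little.

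We show that it makes sharp predictions. We allow any finite number of states and types and any number of outcomes. The sender prefers higher actions. Costs come from a general class of technologies, which includes log-likelihood ratio costs and sequential sampling from any finite, full-support source that identifies the state. Technologies are closed under limits. When actions are finite we keep Jiang's assumption that private information alone does not change the receiver's action. We call an equilibrium \emph{stable} if it passes the test that characterizes strategic stability in generic finite signaling games \citep{banks,chokreps}. There are three main results.

Theorem \ref{thm:main} solves the game in two environments. In an \emph{approval} environment the receiver has two actions, and the types' beliefs may be multidimensional and unordered. In an \emph{ordered} environment he has finitely many actions or an interval of them, his payoff is supermodular, and beliefs are ranked by likelihood ratio. In both, a stable equilibrium exists and the sender's stable payoffs are unique. They are her least-cost separating payoffs, and they solve a convex program. Every stable equilibrium is outcome equivalent to one in which the receiver learns the type.

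Theorem \ref{thm:pool} shows that the two environments cannot be merged. Take any finite problem with at least three states and three actions in which the receiver's payoff is strictly concave in his action. For some technology and some pair of types, there is a stable pooling equilibrium that both types strictly prefer to having their information made public.

Theorem \ref{thm:info} determines when private information cannot hurt the receiver. It concerns log-likelihood ratio costs and ordered environments in which the sender's payoff from the action does not depend on the state. With two states and good news no costlier than bad news, every type provides at least as much information as she would if her type were public. In every other case there is an environment in which privacy strictly hurts the receiver in all stable equilibria. With three or more states this is true of every technology.

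Theorem \ref{thm:main} rests on two ideas. First, a sender who pays for data can bet against any state. She commits, with small probability, to a test that is very expensive in that state and cheap in all others. Payoffs are linear in beliefs, so such bets can single out any extreme point of a set of types. Second, a deviation must be understood as intended. With unordered beliefs, an outcome that is bad news from one type can be good news from another, and the receiver can deter a deviation by reading the experiment backwards. We defeat this with a deviation that wastes as much as is affordable under either reading.

\subsection{Related literature}

The model extends \citet{jiang}, which builds on \citet{kg} and \citet{gk}. Jiang's restriction to two outcomes is harmless under symmetric information. It matters for signaling because it excludes the bets just described, and this is why his pooling equilibria have no counterpart in Theorem \ref{thm:main}. With free experiments, \citet{hedlund17,hedlund24} characterizes D1 equilibria when the state or the type is binary, and finds that private information encourages informative experiments. In those settings the receiver's interim belief is one-dimensional. Here it can have any finite dimension, although our results do not cover free experiments. \citet{perez} and \citet{koessler} study fully informed senders.

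The allocation we select is the best safe, or Rothschild--Stiglitz--Wilson, allocation of \citet{myerson} and \citet{maskin}. \citet{riley}, \citet{engers}, \citet{chosobel} and \citet{ramey} obtain least-cost separation under sorting conditions on ordered types, and \citet{chen} show that double-crossing leads to pooling. The argument that a good type can be drawn out of a pool by a small change of terms appears in competitive models of adverse selection \citep{gale,gsw}. We derive the ability to sort from the cost of experiments, and in approval environments we need no order on types.

State-contingent stakes are familiar from warranties \citep{grossman} and surplus extraction \citep{cremer}. Here they arise without transfers, from the tests of power one surveyed by \citet{robbins}. That burning money can fix the interpretation of a move is an idea of \citet{benporath}. Our use of state-contingent payoff vectors is close to \citet{doval}, and the proof of Theorem \ref{thm:info}(i) is in the spirit of \citet{curello}.

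\medskip
Section \ref{sec:model} sets up the model, and Section \ref{sec:dev} analyzes deviations. Section \ref{sec:eq} states the main results. Section \ref{sec:disc} discusses limits of experiments, false approvals, and the scope of the assumptions. The Appendix contains the proofs.

\section{The Model}\label{sec:model}

The state is $\omega\in\Omega=\{1,\dots,n\}$, with $n\ge2$. The sender (she) privately observes her type $\theta\in\Theta=\{1,\dots,N\}$. Every type has positive probability, and the types' beliefs $\mu_\theta\in\Delta(\Omega)$ are distinct and have full support. She publicly commits to an experiment, whose outcome is independent of her type given the state. The receiver (he) sees the outcome and takes an action $a$ in a compact set $A\subset\mathbb{R}$.

For vectors, $x\circ y$ is the coordinatewise product, $x\gg y$ means strict inequality in every coordinate, and $\one=(1,\dots,1)$.

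\subsection{Experiments and their costs}

We identify an outcome with its likelihood vector $\ell\in\mathbb{R}^n_+$, normalized so that $\sum_\omega\ell(\omega)=n$. An \emph{experiment} is a distribution $\tau$ of such vectors with mean $\one$. In state $\omega$ the outcome has law $\ell(\omega)\tau(d\ell)$. Experiments form a compact convex set in the weak topology. Mixtures correspond to public randomization, and garblings to mean-preserving contractions.

A \emph{protocol} is a pair $\pi=(\tau,c)$, where $c(\omega)\in[0,\infty)$ is the expected cost in state $\omega$. The sender chooses from a \emph{technology}, which is a set $\T$ of protocols with three properties.
\begin{enumerate}[label=(T\arabic*)]
\item $\T$ is closed and convex, and it contains the uninformative experiment at zero cost.
\item If $(\tau,c)\in\T$, $\tau'$ is a garbling of $\tau$, and $c'\ge c$, then $(\tau',c')\in\T$.
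\item Every experiment in $\T$ has $\ell\gg0$ almost surely. Every experiment with finitely many outcomes, all satisfying $\ell\gg0$, is available at some cost.
\end{enumerate}

There are two leading examples. Let $D_{\omega\omega'}(\tau)$ be the Kullback--Leibler divergence of the outcome law in state $\omega$ from that in state $\omega'$. A \emph{log-likelihood ratio protocol} \citep{pst} has finitely many outcomes and the finite cost
\begin{equation}\label{eq:llr}
c_\tau(\omega)=\sum_{\omega'\ne\omega}C_{\omega\omega'}D_{\omega\omega'}(\tau),
\end{equation}
for fixed coefficients $C_{\omega\omega'}>0$. When $n=2$ this is Jiang's cost. State $2$ is then the good state, and the costs of good and bad news are $C_g=C_{21}$ and $C_b=C_{12}$.

For the second example, fix a source of i.i.d.\ observations from a finite set, with distinct full-support laws $P_\omega$. Each observation has a positive cost, which may depend on its value. A \emph{sampling protocol} \citep{wald} consists of a bounded stopping rule and a finite-valued public report of the data. Both may be randomized.

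Neither example lets the sender choose her cost state by state, as (T2) does. That ability appears in the limit.

\begin{lmm}\label{lem:tech}
The closure of the set of log-likelihood ratio protocols is the technology $\{(\tau,c):c\ge c_\tau\}$. The closure of the set of sampling protocols is also a technology.
\end{lmm}

Section \ref{sec:limit} relates the closed game to the game without limit protocols.

\subsection{Payoffs}

The receiver gets $u(a,\omega)$, and the sender gets $v(a,\omega)$ minus the cost. Both functions are continuous in $a$, and $v$ is strictly increasing in $a$. We consider two kinds of action sets.
\begin{enumerate}
\item[(F)] $A$ is finite, and each action is uniquely optimal for the receiver at some belief. A single \emph{default} action $a_0$ is uniquely optimal at every $\mu_\theta$.
\item[(I)] $A$ is an interval, and $u$ is continuously differentiable and strictly concave in $a$. The derivative $\partial u/\partial a$ is strictly increasing in $\omega$ and has a zero in $A$ for each $\omega$.
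\end{enumerate}
An \emph{approval environment} satisfies (F) with $A=\{0,1\}$ and $a_0=0$. In an \emph{ordered environment}, $\mu_j(\omega)/\mu_i(\omega)$ is nondecreasing in $\omega$ whenever $i<j$. In addition, either (I) holds, or (F) holds and $u(a',\omega)-u(a,\omega)$ is strictly increasing in $\omega$ whenever $a'>a$.

\subsection{Equilibrium}

A belief $\gamma\in\Delta(\Theta)$ gives the receiver the interim belief $\beta_\gamma=\sum_\theta\gamma(\theta)\mu_\theta$. A \emph{response} $\alpha$ is a measurable map from outcomes to mixed actions. It is a \emph{best response at $\beta$} if it almost surely maximizes $\sum_\omega\beta(\omega)\ell(\omega)u(a,\omega)$. A protocol and a response determine the \emph{payoff vector}
\[
z(\pi,\alpha)(\omega)=\int\ell(\omega)\,v(\alpha(\ell),\omega)\,\tau(d\ell)-c(\omega),
\]
which is worth $\mu_\theta\cdot z(\pi,\alpha)$ to type $\theta$.

The sender may attach to her protocol a costless label from $\Theta$, which amounts to renaming its outcomes. An \emph{equilibrium} specifies a finitely supported mixed strategy for each type, and a belief and a best response after each choice. Every type optimizes, and beliefs follow Bayes' rule on the path.

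A protocol and a response induce a distribution of actions in each state. This distribution is \emph{obedient at $\beta$} if a receiver with belief $\beta$, who sees only the action as a recommendation, is willing to follow it. An equilibrium is \emph{revealing} if every choice made by a type $\theta$ induces a distribution that is obedient at $\mu_\theta$. In that case each type could announce herself and report only the recommendation, with no change in actions or costs.

\subsection{Stability}

Fix payoffs $U=(U_\theta)$. The \emph{gain} of type $\theta$ from a vector $z$ is $\mu_\theta\cdot z-U_\theta$. She \emph{gains}, is \emph{indifferent}, or \emph{loses} according to its sign. We say that $U$ \emph{passes the test at $\pi$} if, for every $\rho\in\Delta(\Theta)$, there are a belief $\gamma$ and a best response $\alpha$ at $\beta_\gamma$ such that
\begin{enumerate}[label=(S\arabic*)]
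\item no type gains from $z(\pi,\alpha)$;
\item $\gamma$ is a convex combination of $\rho$ and point masses on indifferent types.
\end{enumerate}
Here $\rho$ describes who chooses $\pi$ by mistake, and indifferent types may choose it deliberately. The weight on $\rho$ may be zero, so equilibrium payoffs always pass the test on the path. An equilibrium is \emph{stable} if its payoffs pass the test at every protocol.

In generic finite signaling games this condition characterizes the stable outcomes of \citet{km}, and it is stronger than D1 \citep{banks,chokreps}. We take it as the definition. D1 compares the sets of responses that tempt different types, and with many states these sets need not be nested.

\section{Safe Payoffs and Deviations}\label{sec:dev}

\subsection{The best safe allocation}

Let $Z(\beta)$ be the set of vectors $z(\pi,\alpha)$ with $\pi\in\T$ and $\alpha$ a best response at $\beta$. Write $Z_\theta=Z(\mu_\theta)$. In the \emph{public benchmark} the receiver observes the type, and type $\theta$ obtains $V_\theta=\max_{z\in Z_\theta}\mu_\theta\cdot z$.

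An allocation $(z_\theta)$ is \emph{safe} if
\begin{equation}\label{eq:safe}
z_\theta\in Z_\theta\quad\text{and}\quad\mu_\theta\cdot z_\theta\ge\mu_\theta\cdot z_i\qquad\text{for all }\theta,i\in\Theta.
\end{equation}

\begin{lmm}\label{lem:safe}
Each $Z_\theta$ is closed, convex, and bounded above, and it contains every vector below one of its elements. Some safe allocation gives every type her highest payoff among safe allocations.
\end{lmm}

Denote these payoffs by $U^\star$. They are found by maximizing $\sum_\theta\mu_\theta\cdot z_\theta$ over the convex set \eqref{eq:safe}. They depend on the types' beliefs but not on the types' probabilities.

\subsection{Pools and slack}

Type $\theta$ \emph{has slack at $U$} if there is $z\in\inte Z_\theta$ from which no type gains and at which $\theta$ is indifferent. If her type were recognized, she could then match her payoff without attracting anyone, and have something left over in every state. The next lemma shows that a pool which carries one member leaves slack to another.

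\begin{lmm}\label{lem:pool}
Consider an approval or ordered environment, and let $\alpha$ be a best response to $\pi$ at $\beta_\gamma$. Either the induced distribution of actions is obedient at $\mu_i$ for all $i\in\supp\gamma$, or $z(\pi,\alpha)\in\inte Z_h$ for some $h\in\supp\gamma$. In an ordered environment the second alternative holds unless $\gamma$ is a point mass, or (F) holds and the action is almost surely $a_0$.
\end{lmm}

In an ordered environment, $h$ is the highest member of the pool. In an approval environment there may be no highest member. But only one obedience constraint matters, and it is linear in beliefs. If one member violates it, another satisfies it strictly.

\subsection{Deviations that cannot be deterred}

\begin{lmm}\label{lem:key}
Consider an approval or ordered environment, and suppose that some type has slack at $U$. Then:
\begin{enumerate}[label=(\roman*)]
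\item there are a type $\theta$ and a vector in $Z_\theta$ from which $\theta$ gains and all other types lose;
\item $U$ fails the test at some protocol.
\end{enumerate}
\end{lmm}

Part (i) uses a small bet. Part (ii) does not follow from it, because other types may be drawn in by responses that $\theta$ did not intend. In an approval environment, a two-outcome experiment has two readings, according to which outcome counts as success. Over both readings, we find the largest waste that a type approved under that reading can just afford while no type gains. The deviation wastes this amount and adds a small bet. If the other reading deterred it, some type could afford to waste still more.

To prove stability we use the following condition, which needs neither (F) nor (I). Let $\Gamma(U)$ be the supremum of the numbers $t$ for which there are $\gamma$ and $z\in Z(\beta_\gamma)$ with
\begin{equation}\label{eq:gamma}
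\mu_i\cdot z-U_i\le t\ \text{ for all }i,\quad\text{with equality for }i\in\supp\gamma.
\end{equation}

\begin{lmm}\label{lem:suff}
If $\Gamma(U)\le0$, then $U$ passes the test at every protocol.
\end{lmm}

\section{Separating and Pooling Equilibria}\label{sec:eq}

\subsection{Existence, uniqueness, and revelation}

\begin{thm}\label{thm:main}
Consider an approval or ordered environment with any technology.
\begin{enumerate}[label=(\roman*)]
\item There is a stable separating equilibrium in which the sender's payoffs are $U^\star$.
\item Every stable equilibrium is revealing and gives the sender the payoffs $U^\star$.
\item In an ordered environment, types pool in a stable equilibrium only under (F), and only on choices after which the action is almost surely $a_0$.
\end{enumerate}
\end{thm}

The theorem pins down the sender's payoffs. Her experiments need not be unique, but they have a simple description. Let $J_\theta=\Theta\setminus\{\theta\}$ in an approval environment and $J_\theta=\{i:i<\theta\}$ in an ordered one.

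\begin{pro}\label{pro:virtual}
In an approval or ordered environment, let $z$ be the payoff vector of a choice made by type $\theta$ in a stable equilibrium. Then $z$ solves
\begin{equation}\label{eq:rec}
U^\star_\theta=\max\{\mu_\theta\cdot z' : z'\in Z_\theta,\ \mu_i\cdot z'\le U_i^\star\text{ for all }i\in J_\theta\}.
\end{equation}
Moreover, $z$ maximizes $\nu_\theta\cdot z'$ over $Z_\theta$, where $\nu_\theta=\mu_\theta-\sum_{i\in J_\theta}\lambda_i\mu_i\ge0$ for some $\lambda_i\ge0$. The vector $\nu_\theta$ is nonzero if $\mu_\theta$ lies outside the convex hull of $\{\mu_i:i\in J_\theta\}$, as it always does in an ordered environment.
\end{pro}

When $\nu_\theta\ne0$, type $\theta$ therefore acts like a sender with no private information and a prior proportional to $\nu_\theta$, who faces a receiver with prior $\mu_\theta$. This is a costly version of the problem in \citet{alonso}. Signaling pushes her \emph{virtual prior} $\nu_\theta$ away from the beliefs of her imitators. In an ordered environment, \eqref{eq:rec} determines $U^\star$ one type at a time, starting from $U_1^\star=V_1$.

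\subsection{Pooling equilibria}

Call a finite decision problem \emph{concave} if each action is uniquely optimal at some belief and, in every state, the receiver's gain from moving up one action is strictly decreasing in the action.

\begin{thm}\label{thm:pool}
Fix a concave finite decision problem with at least three states and three actions, and any $v$ strictly increasing in $a$. There are a technology, two types satisfying (F), and probabilities for these types, such that some stable pooling equilibrium gives each type $\theta$ strictly more than $V_\theta$. This equilibrium is not revealing.
\end{thm}

With three actions, two obedience constraints can bind. Each type can then be good news after one outcome and bad news after the other, so that each needs the other.

With two states, beliefs are always ordered. Hence, among concave finite problems with strictly increasing differences, parts (i) and (ii) of Theorem \ref{thm:main} hold for all technologies and all private information satisfying (F) if and only if there are two actions or two states.\footnote{With two actions and default $a_0=1$, both parts are immediate: every type gets her highest feasible payoff without experimenting.}

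\subsection{Does the receiver gain from private information?}

\begin{thm}\label{thm:info}
Fix a log-likelihood ratio technology, and consider ordered environments in which $v$ does not depend on the state.
\begin{enumerate}[label=(\roman*)]
\item Let $n=2$ and $C_g\le C_b$. In every stable equilibrium of every such environment, each experiment run by a type is either optimal for her in the public benchmark, or Blackwell at least as informative as every experiment that is optimal there. So the receiver does at least as well as in some solution of the benchmark.
\item Let $n=2$ and $C_g>C_b$, or let $n\ge3$. There is such an environment, with two types and quadratic loss, in which the receiver is strictly worse off in every stable equilibrium than in every solution of the benchmark. For $n\ge3$ this holds for any technology.
\end{enumerate}
\end{thm}

The loss in part (ii) occurs even though the receiver learns the type. With two states, the virtual prior discounts the bad state. If $C_g\le C_b$, any binary experiment worth running on average is worth running in the good state, so the discount favors information. If $C_g>C_b$, an experiment can be attractive only because it is cheap in the bad state, and an optimist distinguishes herself by giving it up. Jiang's threshold for single-crossing, $\hat K(C_b)$, exceeds $C_b$ and is derived for approval with a unit prize. The threshold here is the one that applies uniformly over decision problems.

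With three states there is a further force, which does not depend on the shape of costs. A high type shows that she does not fear the worst state by revealing it. Having done so, she may prefer to blur a distinction among the better states that matters more to the receiver.

\section{Discussions}\label{sec:disc}

\subsection{Limit protocols}\label{sec:limit}

The cheapest way to separate may be a limit of ever rarer and longer tests. For this reason Theorem \ref{thm:main} asserts exact existence only for the closed technology. Its prediction does not depend on the limit protocols being available.

\begin{pro}\label{pro:limit}
Consider an approval or ordered environment. Let $\T_k\subset\T$ be such that every protocol in $\T$ is the limit of some sequence $\pi_k\in\T_k$.
\begin{enumerate}[label=(\roman*)]
\item If $U^k$ are the payoffs of a stable equilibrium of the game restricted to $\T_k$, then $U^k\to U^\star$.
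\item For every $\varepsilon>0$ and all large $k$, the restricted game has a separating profile with payoffs within $\varepsilon$ of $U^\star$, in which the receiver best responds after every choice and no type can improve by more than $\varepsilon$.
\end{enumerate}
\end{pro}

This covers the unclosed sets of protocols in Lemma \ref{lem:tech}, increasingly fine finite menus, and sampling under a deadline that grows.

\subsection{False approvals}

Consider an approval environment with $v(a,\omega)=Ra$, and a state $\omega$ in which the receiver strictly prefers to reject. Suppose that some type $i$, however unlikely, gives $\omega$ probability at least $1-\varepsilon$. Obedience at $\mu_i$ implies $U_i^\star=O(\varepsilon)$. An equilibrium vector $z$ of any type $\theta$ satisfies $z\le R\one$ and $\mu_\theta\cdot z\ge0$, so it is bounded. The constraint $\mu_i\cdot z\le U_i^\star$ then gives
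\[
\Pr(\text{approval}\mid\omega)\le c(\omega)/R+O(\varepsilon),
\]
where the constant depends only on $u$ and $\mu_\theta$. \citet{tetenov} and \citet{bates} derive this bound on type I error for a maximin regulator who commits to a rule. Here it holds for a Bayesian regulator who cannot commit.

\subsection{Scope}

The common default in (F) cannot be dropped. Suppose that the receiver approves at the pooled prior but rejects at some $\mu_\theta$. Pooling on the uninformative experiment is then stable by Lemma \ref{lem:suff}, and it is not revealing. We also use the sender's commitment and the linearity of her payoff in her belief. The entropy cost is not linear in her belief, and our results do not apply to it.

\section{Conclusions}

The cost of experiments can destroy single-crossing, but it also lets the sender stake money on what she believes. In approval and ordered environments this is enough to determine her stable payoffs and to reveal the part of her information that matters, for any finite number of states. With three actions and unordered beliefs, stable pooling returns. Revelation does not by itself help the receiver, because it changes which experiments are run. Under log-likelihood ratio costs, he is protected across the ordered problems of Theorem \ref{thm:info} only when there are two states and good news is no costlier than bad news.

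\appendix
\section{Auxiliary Results and Proofs}

\subsection{Proof of Lemma \ref{lem:tech}}

Let $\mathcal P$ be either set of protocols and $\bar{\mathcal P}$ its closure. Each $D_{\omega\omega'}$ is affine and lower semicontinuous in $\tau$, and it weakly decreases under garbling. The set $\mathcal P$ is convex and contains the free uninformative experiment, so (T1) holds.

\emph{Raising costs.} For each $\omega$ we construct $(\tau^\omega_k,c^\omega_k)\in\mathcal P$ such that $c_k^\omega(\omega)\to\infty$ while the other coordinates stay bounded. For the cost \eqref{eq:llr}, take two outcomes, one of which has probability $1/2$ in state $\omega$ and $1/k$ in every other state. For sampling, stop as soon as the likelihood ratio of some other state to $\omega$ reaches $2n$, and at time $k$ at the latest. In state $\omega$ each ratio is a nonnegative martingale with mean one. By the maximal inequality, sampling lasts until $k$ with probability at least $1/2$. In state $\omega'\ne\omega$, the log ratio of $\omega'$ to $\omega$ is a random walk with positive drift, so the expected duration is bounded in $k$.

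Given $(\tau,c)\in\bar{\mathcal P}$ and $b\ge0$, run $(\tau_k^\omega,c_k^\omega)$ with probability $b(\omega)/c_k^\omega(\omega)$ for each $\omega$, and run $(\tau,c)$ otherwise. These mixtures converge to $(\tau,c+b)$.

\emph{Garbling.} Let $(\tau_k,c_k)\in\mathcal P$ converge to $(\tau,c)$. Realize $\ell_k\sim\tau_k$ and $\ell\sim\tau$ so that $\ell_k\to\ell$ almost surely. A finite garbling $\tau'$ of $\tau$ is the law of $\E[\ell\mid s]$ for some finite-valued $s$. The law $\tau_k'$ of $\E[\ell_k\mid s]$ is a finite garbling of $\tau_k$, so it is available in $\mathcal P$ at a cost of at most $c_k$. Thus $(\tau_k',c_k)\in\bar{\mathcal P}$, and these protocols converge to $(\tau',c)$. Every experiment is a limit of its finite garblings, so (T2) holds. This last fact, the previous step, and lower semicontinuity also show that the closure in the first example is $\{(\tau,c):c\ge c_\tau\}$.

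\emph{Property (T3).} On $\mathcal P$, $D_{\omega\omega'}(\tau)$ is at most a constant times $c(\omega)$. For sampling this follows from Wald's identity. The bound passes to the closure, and finite divergences imply $\ell\gg0$ almost surely. Now let $Y$ be the stochastic matrix of a finite experiment with positive entries. Its cost \eqref{eq:llr} is finite. Under sampling, let $E_k$ be the stochastic matrix of the maximum likelihood estimate of the state from $k$ observations. Since $E_k$ tends to the identity, $E_k^{-1}Y$ is stochastic for large $k$. So $Y$ is a garbling of $E_k$. \qed

\subsection{Three preliminary facts}

\emph{Continuity.} Let $\beta_k\to\beta$ and $\pi_k\to\pi$, and let $\alpha_k$ be a best response to $\pi_k$ at $\beta_k$. Along a subsequence the joint laws of $(\ell,a)$ converge. The limit has marginal $\tau$, and it is concentrated on pairs in which $a$ is optimal at $\beta$ after $\ell$. Hence $z(\pi_k,\alpha_k)\to z(\pi,\alpha)$ for some best response $\alpha$ at $\beta$. Bounded payoff vectors have bounded costs, so $Z(\cdot)$ has a closed graph.

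\emph{Monotonicity.} In an ordered environment, let $h\ge\max\supp\gamma$, and suppose that $\gamma$ is not the point mass $\delta_h$. Then $\beta_\gamma/\mu_h$ is nonincreasing and not constant. After any $\ell\gg0$, the posterior from $\mu_h$ therefore gives every strictly increasing function of the state a strictly higher mean than the posterior from $\beta_\gamma$ does. So an action that is optimal under $\beta_\gamma$ is strictly better, under $\mu_h$, than every lower action. Under (I), the optimal action strictly rises. In both cases $Z(\beta_\gamma)\subset Z_h$, by (T2).

\emph{Breaking ties.} Under (F) or (I), if $z\in\inte Z_\theta$, then some protocol has an almost surely unique best response at $\mu_\theta$, with payoff vector $w\gg z$. Under (F), its experiment can be taken to have one outcome for each action.

Under (I) this is immediate. Under (F), start from a vector in $Z_\theta$ that is $\gg z$, and let $y(a\mid\omega)$ be its obedient distribution of actions. For each $a\ne a_0$, choose a full-support belief $x_a$ at which $a$ is uniquely optimal. Set $y'(a\mid\omega)=\eta x_a(\omega)/\mu_\theta(\omega)$, and give the remaining probability to $a_0$. For small $\eta>0$, every recommendation of $y'$ is uniquely optimal, and $y'$ is available by (T3). Every recommendation of $(1-\varepsilon)y+\varepsilon y'$ is then uniquely optimal. By (T1) and (T2), this experiment is available at the corresponding average cost. Take $\varepsilon$ small.

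\subsection{Proof of Lemma \ref{lem:safe}}

$Z_\theta$ is closed by continuity. It is convex because joint laws of $(\ell,a)$ and costs can be mixed. It is bounded above because $c\ge0$, and it is closed downward by (T2). Safe allocations exist: give all types the same sufficiently low vector. Beliefs have full support, so the upper level sets of $\sum_\theta\mu_\theta\cdot z_\theta$ on \eqref{eq:safe} are compact, and a maximizer exists. Given two safe allocations, assigning each type the one of her two vectors that she prefers is again safe. So the maximizer is best for every type. \qed

\subsection{Proof of Lemma \ref{lem:pool}}

Write $z=z(\pi,\alpha)$.

\emph{Approval.} Let $r=u(1,\cdot)-u(0,\cdot)$, let $p(\omega)$ be the probability of approval, and let $L_i=\mu_i\cdot(r\circ p)$. Since $\mu_i\cdot r<0$, obedience at $\mu_i$ is equivalent to $L_i\ge0$. We have $\sum_i\gamma(i)L_i\ge0$. If $L_i<0$ for some $i\in\supp\gamma$, then $L_h>0$ for some $h\in\supp\gamma$. Thus $p\ne\one$, and (T3) gives $p\ll\one$. For small $\varepsilon>0$, the garbling that recommends approval with probabilities $p+\varepsilon(\one-p)$ is obedient at $\mu_h$. At the same cost, its payoff vector is $\gg z$.

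\emph{Ordered.} If $\gamma$ is a point mass, the first alternative holds. Otherwise let $h=\max\supp\gamma$. Under (I), monotonicity gives $z\in\inte Z_h$. Under (F), if only one action is taken, it is optimal at $\beta_\gamma$. It is then $a_0$, and the first alternative holds. Suppose instead that two actions $a<a'$ are taken. By (T3), each action taken has positive probability in every state. Report only the recommended action. By monotonicity, under $\mu_h$ each recommendation is strictly better than every lower action. This remains true if a small fraction of the recommendations $a$ are changed to $a'$. A best response at $\mu_h$ to this garbling gives a vector $\gg z$. \qed

\subsection{Proof of Lemma \ref{lem:key}}

\emph{Ordered environments.} Let $\theta$ be the highest type with slack, and let $z\in\inte Z_\theta$ witness it. Every $h>\theta$ loses from $z$: otherwise $h$ would have slack, because $Z_\theta\subset Z_h$. The expected state is strictly increasing in the type. So for a suitable constant $k$, the vector $d(\omega)=\omega-k$ satisfies $\mu_\theta\cdot d>0$ and $\mu_i\cdot d<0$ for all $i<\theta$. For small $\varepsilon>0$, the vector $z'=z+\varepsilon d$ lies in $\inte Z_\theta$, type $\theta$ gains from it, and all others lose. This proves (i).

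Break ties to obtain $(\tau,c)$ with a unique best response at $\mu_\theta$ and payoff vector $w\gg z'$. Let $b=w-z'$ and $\pi=(\tau,c+b)$. Suppose that $(\gamma,\alpha)$ satisfies (S1) and (S2) at $\pi$ for $\rho=\delta_\theta$. Then $\gamma\ne\delta_\theta$, since $\theta$ gains from $z'$. Let $h=\max\supp\gamma$.

If $h\le\theta$, monotonicity gives $z(\pi,\alpha)\le z'$. All types other than $\theta$ then lose, and (S2) forces $\gamma=\delta_\theta$, a contradiction. If $h>\theta$, then $h$ is indifferent by (S2), and $z(\pi,\alpha)+b\in Z(\beta_\gamma)\subset Z_h$. Since $b\gg0$, type $h$ has slack. This contradicts the choice of $\theta$.

\medskip
\emph{Approval environments.} Let $r=u(1,\cdot)-u(0,\cdot)$ and $\Delta=v(1,\cdot)-v(0,\cdot)\gg0$.

\emph{Step 1: the experiment.} Let type $j$ have slack, with witness $z$. Break ties to obtain a protocol $(\tau,c)$ with two outcomes $s=1,2$, whose probability vectors are $p_1\gg0$ and $p_2=\one-p_1\gg0$. Define
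\[
w_s=v(0,\cdot)+\Delta\circ p_s-c,\qquad \Theta_s=\{i:\mu_i\cdot(r\circ p_s)>0\}.
\]
Thus $w_s$ is the payoff vector when approval follows outcome $s$ only. Number the outcomes so that $j\in\Theta_1$ and $w_1\gg z$.

We may assume that $\mu_i\cdot(r\circ p_s)\ne0$ for all $i$ and $s$. To arrange this, replace $p_s$ by the garbling $(1-\eta)p_s+\eta\one/2$. Each of these products is affine in $\eta$ and negative at $\eta=1$, hence nonzero for all small $\eta>0$. The sets $\Theta_1$ and $\Theta_2$ are disjoint because $\mu_i\cdot r<0$.

\emph{Step 2: the largest waste.} Call a pair $(s,b)$ with $b\ge0$ \emph{admissible} if no type gains from $w_s-b$ and some type in $\Theta_s$ is indifferent. The admissible pairs form a closed set, which is bounded because beliefs have full support. It contains $(1,w_1-z)$. Choose an admissible pair $(s,b)$ that maximizes $\prod_\omega b(\omega)$. Then $b\gg0$. Renumber the outcomes if necessary so that $s=1$.

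\emph{Step 3: the bet.} Let $I$ be the set of types indifferent at $w_1-b$. The linear function $\mu\mapsto\mu\cdot(r\circ p_1)$ has a positive maximum on the convex hull of $\{\mu_i:i\in I\cup\Theta_2\}$. The maximum is attained at a vertex $\mu_\theta$, and necessarily $\theta\in I\cap\Theta_1$. A vertex can be strictly separated from the remaining points, and an affine function on the simplex is linear. So there is $d$ with
\begin{equation}\label{eq:bet}
\mu_\theta\cdot d>0,\qquad \mu_i\cdot d<0\ \text{ for all }i\in(I\cup\Theta_2)\setminus\{\theta\}.
\end{equation}
For small $\varepsilon>0$, the protocol $\pi_\varepsilon=(\tau,c+b-\varepsilon d)$ lies in $\T$. Its unique best response at $\mu_\theta$ gives the vector $w_1-b+\varepsilon d$. Type $\theta$ gains from this vector, and all others lose. This proves (i).

\emph{Step 4: the test fails.} Suppose that, along a sequence $\varepsilon\to0$, some $(\gamma,\alpha)$ satisfies (S1) and (S2) at $\pi_\varepsilon$ for $\rho=\delta_\theta$. Since $\beta_\gamma\cdot r<0$, approval has positive probability after at most one outcome.

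If it never follows outcome $2$, the payoff vector is at most $w_1-b+\varepsilon d$. All types other than $\theta$ then lose, so $\gamma=\delta_\theta$. But then $\theta$ gains, contrary to (S1).

So approval follows only outcome $2$, with some probability $x_\varepsilon>0$, and the payoff vector is
\begin{equation}\label{eq:back}
w_2-b-(1-x_\varepsilon)\,\Delta\circ p_2+\varepsilon d.
\end{equation}
Since $\beta_\gamma\cdot(r\circ p_2)\ge0$, the support of $\gamma$ contains a type $i\in\Theta_2$. As $i\ne\theta$, she is indifferent at \eqref{eq:back}. Pass to a subsequence along which $i$ is fixed and $x_\varepsilon\to x$. In the limit, the pair $(2,\,b+(1-x)\Delta\circ p_2)$ is admissible. The maximality of $b$ forces $x=1$, and hence $\mu_i\cdot(w_2-b)=U_i$. The gain of type $i$ from \eqref{eq:back} is then at most $\varepsilon\mu_i\cdot d$, which is negative by \eqref{eq:bet}. This contradicts her indifference. \qed

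\subsection{Proof of Lemma \ref{lem:suff}}

Fix $\pi$, $\rho$, and $k>0$. Let $M_k=\{m\in\mathbb{R}_+^N:|m|\le k\}$, where $|m|=\sum_im_i$, and let $\gamma(m)=(\rho+m)/(1+|m|)$. Let $Q$ be a compact cube containing all vectors $z(\pi,\alpha)$. Map $(m,z)\in M_k\times Q$ to the set of pairs $(m',z')$ such that $m'$ maximizes $\sum_im_i'(\mu_i\cdot z-U_i)$ on $M_k$ and $z'$ comes from a best response to $\pi$ at $\beta_{\gamma(m)}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(m^k,z^k)$.

If no type gains from $z^k$ for some $k$, then $m^k$ is supported on indifferent types, and (S1) and (S2) hold. Otherwise, for every $k$, $|m^k|=k$ and $m^k$ is supported on the types with the largest gain. Along a subsequence $k\to\infty$, the pair $(\gamma(m^k),z^k)$ converges to some $(\gamma,z)$ that satisfies \eqref{eq:gamma} with $t\ge0$. By continuity, $z$ comes from a best response to $\pi$ at $\beta_\gamma$. Since $\Gamma(U)\le0$, we have $t=0$, and again (S1) and (S2) hold. \qed

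\subsection{Proof of Theorem \ref{thm:main}}

Let $(z_\theta^\star)$ be a safe allocation with payoffs $U^\star$.

\emph{Existence.} No type has slack at $U^\star$. Otherwise we could replace some $z_\theta^\star$ by the vector in Lemma \ref{lem:key}(i) and obtain a safe allocation that is better for $\theta$.

Suppose that $(\gamma,z)$ satisfies \eqref{eq:gamma} at $U^\star$ with $t>0$. Under either alternative of Lemma \ref{lem:pool}, $z\in Z_h$ for some $h\in\supp\gamma$. Then $z-t\one$ shows that $h$ has slack, a contradiction. Hence $\Gamma(U^\star)\le0$, and $U^\star$ passes the test everywhere by Lemma \ref{lem:suff}.

Let each type $\theta$ choose, with label $\theta$, a protocol that yields $z_\theta^\star$ under a best response at $\mu_\theta$, and let the receiver play that response. After any other choice, use a belief and response supplied by the test. By \eqref{eq:safe} and (S1), this is an equilibrium. It is separating and stable.

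\emph{Uniqueness.} Let $U$ be the payoffs of a stable equilibrium. By Lemma \ref{lem:key}(ii), no type has slack at $U$. Suppose that $t=\max_i(U_i^\star-U_i)$ is positive, and let $\theta$ attain the maximum. Then $z_\theta^\star-t\one\in\inte Z_\theta$, and
\[
\mu_i\cdot(z_\theta^\star-t\one)\le U_i^\star-t\le U_i\quad\text{for all }i,
\]
with equality for $i=\theta$. So $\theta$ has slack, a contradiction. Hence $U\ge U^\star$.

Now take any choice on the path, with belief $\gamma$ and payoff vector $z$. No type gains from $z$, and all types in $\supp\gamma$ are indifferent. Since none of them has slack, the second alternative of Lemma \ref{lem:pool} is impossible. This proves (iii) and shows that the equilibrium is revealing. In particular, each $\theta$ is indifferent at some vector in $Z_\theta$ from which no type gains. These vectors form a safe allocation, so $U\le U^\star$. \qed

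\subsection{Proof of Proposition \ref{pro:virtual}}

By Theorem \ref{thm:main}, $z$ is feasible in \eqref{eq:rec} and has value $U_\theta^\star$. Suppose that a feasible $z'$ has a higher value. In an approval environment, replacing $z_\theta^\star$ by $z'$ improves on the best safe allocation. In an ordered environment, let type $h$ have the largest gain $t>0$ from $z'$. Then $h\ge\theta$, so $z'\in Z_h$, and $z'-t\one$ shows that $h$ has slack at $U^\star$. Both are impossible.

The program is convex, and sufficiently low vectors satisfy its constraints strictly. So there are Lagrange multipliers $\lambda_i\ge0$ for which $z$ maximizes $\nu_\theta\cdot z'$ on $Z_\theta$. Since $Z_\theta$ is closed downward, $\nu_\theta\ge0$. If $\nu_\theta=0$, summing coordinates gives $\sum_i\lambda_i=1$, so $\mu_\theta$ lies in the stated convex hull. In an ordered environment this cannot happen, because $\mu_\theta$ has a higher expected state than all lower types. \qed

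\subsection{Proof of Theorem \ref{thm:pool}}

\emph{Step 1: an experiment and two types.} Let $a_L<a_M<a_H$ be the three highest actions. Set $r_1=u(a_M,\cdot)-u(a_L,\cdot)$ and $r_2=u(a_H,\cdot)-u(a_M,\cdot)$. Then $r_1\gg r_2$, and each vector has coordinates of both signs. Choose full-support beliefs $x_j$ with $x_j\cdot r_j=0$, and let $e_j=x_j\circ r_j$. Up to a positive factor, $e_j$ can be any zero-sum vector with the sign pattern of $r_j$.

We can make $e_1$ and $e_2$ linearly independent. Indeed, suppose that they are proportional. The factor is positive, because $r_1$ is positive wherever $r_2$ is. The sign patterns then agree, and they contain no zeros since $r_1\gg r_2$. As $n\ge3$, we can perturb $e_1$ to break the proportionality.

Let $\beta=(x_1+x_2)/2$, and let $\tau^\circ$ have outcomes $j=1,2$ with probabilities $x_j(\omega)/(2\beta(\omega))$. At $\beta$ the posteriors are $x_1$ and $x_2$. By concavity, it is a best response to take $a_M$ after outcome $1$ and $a_H$ after outcome $2$. Let $z^\circ$ be the resulting payoff vector at zero cost. Also $\beta\cdot r_1>0>\beta\cdot r_2$, so $a_M$ is uniquely optimal near $\beta$.

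For $\eta\in(0,1)$, choose $d$, bounded in $\eta$, with $e_1\cdot d=-1$ and $e_2\cdot d=\eta$. Since $e_j\cdot\one=0$, we may subtract a constant so that $\beta\cdot d=0$. The two types have beliefs $\mu_\pm=\beta\circ(\one\pm\varepsilon d)$. They satisfy (F) for small $\varepsilon>0$.

\emph{Step 2: each type does worse alone.} We show that, for small $\varepsilon$ and $\eta$, every free garbling of $\tau^\circ$ with a best response at $\mu_\pm$ gives that type less than $\mu_\pm\cdot z^\circ$. Let $g_j(a)$ be the probability that action $a$ follows outcome $j$ of $\tau^\circ$. Obedience requires
\[
g_1(a_H)G_{12}+g_2(a_H)G_{22}\ge0,\qquad g_1(a_M)G_{11}+g_2(a_M)G_{21}\ge0,
\]
where $G_{jk}=(x_j\circ(\one\pm\varepsilon d))\cdot r_k$. Here $G_{11}=\mp\varepsilon$ and $G_{22}=\pm\varepsilon\eta$. Also $G_{12}\le-1/K$ and $G_{21}\le K$, for a constant $K\ge1$ that does not depend on small $\varepsilon$ and $\eta$.

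At $\mu_-$, both $G_{12}$ and $G_{22}$ are negative. So $a_H$ is never taken, and the claim follows. At $\mu_+$, obedience gives $g_1(a_H)\le K\varepsilon\eta$ and $g_2(a_M)\ge\varepsilon g_1(a_M)/K$. Relative to $z^\circ$, the only upward move is from $a_M$ to $a_H$ after outcome $1$. The conditional probabilities of downward moves sum to at least
\[
1-g_1(a_M)-g_1(a_H)+g_2(a_M)\ \ge\ \frac{\varepsilon}{K}\big(1-g_1(a_H)\big)\ \ge\ \frac{\varepsilon}{K}(1-K\varepsilon\eta).
\]
Both outcomes have probability close to $1/2$, and $v$ is strictly increasing. So the sender's loss is at least a positive constant times $\varepsilon$, and her gain is at most a constant times $\varepsilon\eta$. The claim follows for small $\eta$. Fix such $\varepsilon$ and $\eta$.

\emph{Step 3: a technology.} Let $D=\sum_{\omega\ne\omega'}D_{\omega\omega'}$ and
\[
\phi(\tau)=\max\{D(\tau)-D(\tau^\circ),0\}+\sup_\psi\Big(\int\psi\,d\tau-\int\psi\,d\tau^\circ\Big),
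\]
where $\psi$ ranges over convex $1$-Lipschitz functions. The function $\phi$ is nonnegative, convex, and lower semicontinuous, and it weakly decreases under garbling. It is finite exactly when $D$ is. By Blackwell's theorem, it vanishes exactly on the garblings of $\tau^\circ$. Hence $\{(\tau,c):c\ge k\phi(\tau)\one\}$ is a technology for each $k>0$.

For large $k$ we have $V_\pm<\mu_\pm\cdot z^\circ$. Otherwise, take benchmark optima that violate this inequality along a sequence $k\to\infty$. Their costs are bounded, so $\phi$ tends to zero, and any limit experiment is a garbling of $\tau^\circ$. Continuity then contradicts Step 2. Fix such a $k$.

\emph{Step 4: the equilibrium.} Let $U^\circ_\pm=\mu_\pm\cdot z^\circ$ and $t=\Gamma(U^\circ)$. Equal weights on the two types, together with $z^\circ$, show that $t\ge0$. The solutions of \eqref{eq:gamma} with nonnegative common gain form a compact set, so some $(\gamma,z)$ attains $t$. The belief $\gamma$ is not a point mass, because $V_\pm<U_\pm^\circ$.

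Let $\gamma$ be the distribution of types, and let both types choose a protocol that yields $z$. Their payoffs are $U=U^\circ+t\one$, and $\Gamma(U)=0$. Lemma \ref{lem:suff} supplies responses off the path and shows that the equilibrium is stable. Since $U_\pm>V_\pm$, it is not revealing. \qed

\subsection{Proof of Theorem \ref{thm:info}}

When $n=2$, let $x$ be the posterior probability of the good state. Let $\hat v(x)$ be the sender's payoff from the highest optimal action at $x$. It is nondecreasing and upper semicontinuous. Define
\[
w_G(x)=x\hat v(x)-C_g\,x\ln\frac{x}{1-x},\qquad w_B(x)=(1-x)\hat v(x)-C_b(1-x)\ln\frac{1-x}{x}.
\]
Suppose that the receiver's interim belief is $\mu_\theta$. By Bayes' rule, up to additive constants, $\mu_\theta(2)z(2)\le\E[w_G(x)]$ and $\mu_\theta(1)z(1)\le\E[w_B(x)]$. Both hold with equality when $c=c_\tau$ and ties are broken upward.

\medskip
\emph{Part (i).} For $i<\theta$ we have $\mu_i(2)/\mu_\theta(2)<\mu_i(1)/\mu_\theta(1)$. So the virtual prior satisfies $\nu_\theta(2)/\mu_\theta(2)\ge\nu_\theta(1)/\mu_\theta(1)\ge0$. By Proposition \ref{pro:virtual}, an equilibrium experiment of type $\theta$ maximizes $\E[w_G+\kappa w_B]$ among experiments of finite cost, for some $\kappa\in[0,1]$. The benchmark is the case $\kappa=1$, so assume that $\kappa<1$.

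The function $w_G+w_B$ is upper semicontinuous and tends to $-\infty$ at $0$ and $1$. Take a line that supports its concave envelope at $\mu_\theta(2)$. This line touches $w_G+w_B$ on a compact subset of $(0,1)$, with extreme points $x_0\le\mu_\theta(2)\le x_1$. Every benchmark optimum has posteriors in $[x_0,x_1]$. We show that the equilibrium experiment puts no mass on $(x_0,x_1)$. It then dominates every benchmark optimum in the convex order, since a convex function lies below its chord on $[x_0,x_1]$ and above that line elsewhere.

Fix $x\in(x_0,x_1)$, and split it into $x_0$ and $x_1$. Let $p>q$ be the probabilities of reaching $x_1$ in the good and the bad state. Put $\Delta=\hat v(x_1)-\hat v(x_0)$ and $y=\hat v(x)-\hat v(x_0)\ge0$. The split raises the expectations of $w_G$ and $w_B$ by $xg_G$ and $(1-x)g_B$, where
\[
g_G=p\Delta-y-C_g\,\mathrm{kl}(p,q),\qquad g_B=q\Delta-y-C_b\,\mathrm{kl}(q,p),
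\]
and $\mathrm{kl}$ is the divergence between Bernoulli laws. The choice of $x_0$ and $x_1$ gives $xg_G+(1-x)g_B\ge0$. From $\mathrm{kl}(p,q)=\int_q^p\frac{p-s}{s(1-s)}\,ds$ and $\mathrm{kl}(q,p)=\int_q^p\frac{s-q}{s(1-s)}\,ds$ we obtain
\[
p\,\mathrm{kl}(q,p)-q\,\mathrm{kl}(p,q)=\int_q^p\Big(p+q-\frac{2pq}{s}\Big)\frac{ds}{1-s}.
\]
The bracket is increasing in $s$, and its integral is $p^2-q^2-2pq\ln(p/q)>0$. The weight $1/(1-s)$ is positive and increasing. By Chebyshev's integral inequality, the right side is positive. Since $C_g\le C_b$,
\[
qg_G-pg_B=(p-q)y+C_b\,p\,\mathrm{kl}(q,p)-C_g\,q\,\mathrm{kl}(p,q)>0.
\]
If $g_G\le0$, this would give $g_B<0$, contradicting $xg_G+(1-x)g_B\ge0$. Hence $g_G>0$, and
\[
xg_G+\kappa(1-x)g_B=(1-\kappa)xg_G+\kappa\big(xg_G+(1-x)g_B\big)>0.
\]
Splitting all posteriors in $(x_0,x_1)$ keeps the cost finite, and it strictly raises the objective if they have positive mass. This proves (i).

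\medskip
\emph{Part (ii), two states.} Let $A=[0,1]$, and give the receiver quadratic loss, so that $a=x$. Since $C_g>C_b$, we can choose $k$ and $\eta>0$ with $k>8(C_g+C_b)$ and $k/16+2\eta<C_g$. Choose a smooth $v$ with $0<v'\le\eta$, $v''\le k$, and $v''(1/2)=k$, by making $v''$ a narrow bump. Then
\[
x(1-x)^2w_G''(x)=2x(1-x)^2v'(x)+x^2(1-x)^2v''(x)-C_g<0,
\]
whereas $(w_G+w_B)''(1/2)=k-8(C_g+C_b)>0$. Let two equally likely types give the good state probabilities $\varepsilon$ and $1/2$.

In the benchmark, the second inequality gives $V_2>v(1/2)$. Since $\E[v(x)]\le v(1/2)+\frac k2\mathrm{Var}(x)$, every optimum of the high type has $\mathrm{Var}(x)\ge\sigma$, where $\sigma=2(V_2-v(1/2))/k>0$ does not depend on $\varepsilon$.

With private information, $U_1^\star=V_1\le v(0)+\eta\varepsilon<v(1/2)$ for small $\varepsilon$. The high type's objective in \eqref{eq:rec} is a combination, with positive weights, of $z(2)$ and $\mu_1\cdot z$. Since $w_G$ is strictly concave, $z(2)\le v(1/2)$, with equality only for the uninformative experiment. That experiment, with a suitable cost in the bad state alone, attains both $z(2)=v(1/2)$ and $\mu_1\cdot z=U_1^\star$. So the high type's experiment is uninformative in every stable equilibrium. The receiver's loss against her rises by at least $\sigma$. His loss against the low type always lies in $[0,\varepsilon]$. Take $\varepsilon<\sigma$.

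\medskip
\emph{Part (ii), three or more states.} Fix any technology. For $n=3$, give the states the values $\xi=0,2,6$. Let $A=[0,6]$ and $u=-(a-\xi)^2$. The types are equally likely, with $\mu_1=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $\mu_2=(1/3,1/3,1/3)$. For $n>3$, split the last state into $n-2$ equally likely states with distinct values in $[6-\varepsilon,6]$. Let $v=Rv_0$, where $v_0$ interpolates linearly between the points
\[
(0,-5),\quad(1,5),\quad(2,6),\quad(4,19),\quad(6,30).
\]
Then $v_0(a)\le5a$, with equality only at $1$ and $6$. On $[2,6]$, $v_0(a)\le6a-5$, with equality only at $4$.

Let $\varepsilon\to0$ and $R\to\infty$, and measure the sender's payoffs in units of $R$. By (T3), any partition of the states can be approximated at a cost that vanishes in these units. The receiver's loss against the low type tends to zero. For any sequence of choices by the high type, the joint law of $(\xi,a)$ converges along a subsequence. In the limit, $\xi$ is uniform on $\{0,2,6\}$ and $\E[\xi\mid a]=a$. It suffices to show that the limiting loss is always $2/3$ in the benchmark and always $8/3$ in stable equilibria.

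In the benchmark, the high type can approximately pool the first two states and separate them from the rest. In the limit this yields $40/3=5\E[\xi]$. So the limit law has $a\in\{1,6\}$, with probabilities $2/3$ and $1/3$. The loss is $\E[\xi^2]-\E[a^2]=2/3$.

With private information, $-5\le U_1^\star\le-5+80\varepsilon$, because $-5\le v_0(a)\le-5+10a$. Fix $\delta>0$. By approximately revealing only whether $\xi=0$, the high type eventually has $(-5,19,\dots,19)-\delta\one$ in $Z_2$. This vector eventually satisfies the constraint in \eqref{eq:rec}. Hence $\liminf U_2^\star\ge11$. Her equilibrium vectors $z$ are therefore bounded, and $\mu_1\cdot z\le U_1^\star$ gives $\limsup z(1)\le-5$. Costs are nonnegative, so the limit law satisfies $\E[v_0(a)\mid\xi>0]\ge19$.

On the event $\xi>0$, let $m=\E[\xi\mid a,\xi>0]$. Then $m\in[2,6]$ and $a\le m$, so $v_0(a)\le v_0(m)\le6m-5$. The last expression has conditional mean $19$. Hence $a=m=4$ whenever $\xi>0$. Since $\E[a]=8/3$, we have $a=0$ whenever $\xi=0$. The loss is $8/3$. \qed

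\subsection{Proof of Proposition \ref{pro:limit}}

(i) The sets $\T_k$ contain protocols whose costs tend to zero, so $U^k$ is bounded. Let $U$ be a limit point. Fix $\pi\in\T$ and $\rho$, and take $\pi_k\in\T_k$ converging to $\pi$, with beliefs and responses that satisfy (S1) and (S2). Pass to a subsequence along which the set of indifferent types is fixed and the beliefs converge. Continuity shows that $U$ passes the test at $\pi$. So no type has slack at $U$.

For each $\theta$ and $k$, some choice on the path gives $\theta$ at least her prior probability. The corresponding payoff vectors, and hence the costs, are bounded. In the limit we obtain a belief $\gamma$ with $\theta\in\supp\gamma$ and a vector $z\in Z(\beta_\gamma)$. No type gains from $z$, and all types in $\supp\gamma$ are indifferent. The uniqueness argument in Theorem \ref{thm:main} now gives $U=U^\star$.

(ii) Fix $\delta>0$. Break ties and raise costs to obtain, for each $\theta$, a protocol whose unique best response at $\mu_\theta$ yields $z_\theta^\star-\delta\one$. By continuity, for large $k$ some protocol in $\T_k$ has a best response at $\mu_\theta$ that yields a vector between $z_\theta^\star-2\delta\one$ and $z_\theta^\star$. Assign it to type $\theta$, with label $\theta$. After all other choices, use the responses supplied by the test for $U^\star$. Type $\theta$ then gets at least $U_\theta^\star-2\delta$, and no choice gives her more than $U_\theta^\star$. Take $\delta=\varepsilon/2$. \qed

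\end{document}
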